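# EQUILIBRIUM PAYOFFS AND THE FAILURE OF WEAK DUALITY IN MULTI-OBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

The symmetric pair of multi-objective programs of Chandra and Durga Prasad does not satisfy weak duality. We ask which vectors lie above a primal value and below a dual value. For a concave-convex kernel that satisfies a growth condition and admits only positive multipliers, they are exactly the equilibrium payoffs of the associated vector-valued game. This follows from a theorem on continuous concave-convex games with compact convex strategy sets: once free disposal is allowed, $z$ is the payoff of a weak equilibrium if and only if $\lambda^Tz$ is the value of the $\lambda$-weighted game for some weight $\lambda$. For such games, the Betti numbers of the set of these weights bound from below those of the set of corresponding equilibria. Equality holds when the coupling between the players is the same in every objective.

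## 1. Introduction

Symmetric duality goes back to Dorn [7] and to Dantzig *et al.* [5], and was extended to several objectives by Weir and Mond [15], whose two programs share one weight vector. Chandra and Durga Prasad [2] gave each program its own multiplier and related the resulting pair (P), (D) to a game with a vector payoff $K(x,y)$. They observed that weak duality is then lost, so that a primal value can lie strictly below a dual value. It is natural to ask what the vectors between two such values are.

One inclusion is familiar. The payoff of an equilibrium point is a value of both programs [2]. In the same way, the theorems of Nieuwenhuis [10] and Tanaka [14] place saddle values of a vector-valued function between a minimax value and a maximin value. They do not say which vectors in between are attained, and Corley [4] remarked that the relation between these notions was unclear. Shapley [12] described the equilibria of vector matrix games, but through an infinite family of non-zero-sum games.

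The aim of this paper is to prove the converse inclusion and to describe the payoffs using only the values $\mathrm{val}(\lambda)$ of the scalar zero-sum games $\lambda^TK$. Section 3 treats continuous concave-convex games on compact convex sets, with free disposal. Their weak equilibrium payoffs form the union of the hyperplanes $\lambda^Tz=\mathrm{val}(\lambda)$. Moreover, the equilibria giving $z$ have Betti numbers at least as large as those of the set of weights solving this equation. The equation itself appears in Puerto and Perea [11, Theorem 4.1], in connection with minimax vectors of matrix games. Its sufficiency for equilibrium and the topological bound appear to be new.

Section 4 returns to (P) and (D). Free disposal is not needed when all feasible multipliers are positive and a growth condition holds. For such kernels we determine all efficient values of both programs, and show that some point is efficient for both precisely when val is linear. This also yields a counterexample to the duality theorem of [2].

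## 2. Preliminaries and statement of problems

For $z,w\in R^p$, the relations $z\leqq w$ and $z<w$ are understood in every component. The positive and negative parts of $z$ are $z^+$ and $z^-$, so that $z=z^+-z^-$. We write $|\cdot|$ for the Euclidean norm and $\Pi_C$ for the nearest-point projection onto a closed convex set $C$. Put $e=(1,\dots,1)^T$ and $\Lambda=\{\lambda\in R^p_+:e^T\lambda=1\}$.

In a game $G:\{X,Y,K\}$, player I chooses $x\in X$ and wishes to increase $K(x,y)\in R^p$, while player II chooses $y\in Y$ and wishes to decrease it. Throughout, $X\subset R^m$ and $Y\subset R^n$ are nonempty, closed and convex, and each $K_i$ is continuous, concave in $x$ and convex in $y$. We call $G$ *compact* if $X$ and $Y$ are compact.

When $\lambda^TK$ has a saddle point, its saddle value is denoted by $\mathrm{val}(\lambda)$. For a compact game, val is defined on all of $\Lambda$ by the minimax theorem, and it is Lipschitz continuous.

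DEFINITION 1. (Shapley [12], Corley [4]): *A point $(x,y)$ is an equilibrium point if no other vector of $K(X,y)$ is $\geqq K(x,y)$ and no other vector of $K(x,Y)$ is $\leqq K(x,y)$. It is a weak equilibrium point if the same holds with $>$ and $<$.*

A pair $(\mu,\alpha)\in\Lambda\times\Lambda$ *supports* $(x,y)$ if

$$\mu^TK(u,y)\leqq\mu^TK(x,y),\qquad \alpha^TK(x,y)\leqq\alpha^TK(x,v)\qquad(u\in X,\ v\in Y).\tag{1}$$

By the separation theorem, the weak equilibrium points are the supported points. A point supported by positive multipliers is an equilibrium point. Whenever the values exist, (1) gives

$$\mathrm{val}(\mu)\leqq\mu^TK(x,y),\qquad \alpha^TK(x,y)\leqq\mathrm{val}(\alpha).\tag{2}$$

DEFINITION 2. *A point $(x,y)$ realises $z\in R^p$ if it is supported by a pair $(\mu,\alpha)$ with*

$$\mu^T[K(x,y)-z]^+=0=\alpha^T[K(x,y)-z]^-.\tag{3}$$

*The set of such points is denoted by $E(z)$. We also put $Z(z)=\{\lambda\in\Lambda:\lambda^Tz=\mathrm{val}(\lambda)\}$.*

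If $\mu>0$ and $\alpha>0$, then (3) says that $K(x,y)=z$. In general it expresses free disposal, a convention also used for vector games in [9]. Give the players slack variables $\xi,\eta\in R^p_+$ respectively, and let the payoff be $K(x,y)-\xi+\eta$. A pair $(\mu,\alpha)$ supports a point of this enlarged game exactly when (1) holds and $\mu^T\xi=0=\alpha^T\eta$. The payoff is $z$ when $\xi-\eta=K-z$, and the least such $\xi,\eta$ are $[K-z]^+$ and $[K-z]^-$. Hence *$E(z)$ consists of the points that extend to a weak equilibrium of the game with free disposal having payoff exactly $z$.*

We use Čech cohomology $H^q$ with rational coefficients, and write $\beta_q=\dim H^q\in\{0,1,\dots,\infty\}$. For a compact metric space, $\beta_0$ counts the connected components. The homotopy, excision and continuity properties of this theory are in [13, Chapter 6]. The first lemma records the Vietoris–Begle theorem and a consequence of the Mayer–Vietoris sequence.

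LEMMA 1. (Spanier [13]):

(i) *A continuous surjection of compact metric spaces with contractible fibres induces an isomorphism in cohomology.*

(ii) *Let a nonempty compact convex set be the union of closed sets $A$ and $B$. Then every class on $A\cap B$ is the sum of a class restricted from $A$ and a class restricted from $B$. Further, $\beta_q(A\cap B)=\beta_q(A)+\beta_q(B)$ for $q>0$, and $\beta_0(A\cap B)+1=\beta_0(A)+\beta_0(B)$.*

The next lemma is a form of the fixed point transfer of Dold [6]. We include a proof of the form needed.

LEMMA 2. *Let $Z$ be a compact metric space, $C\subset R^N$ a nonempty compact convex set, and $\phi:Z\times[0,1]\times C\to C$ a continuous map. Let*

$$F=\{(\lambda,\theta,c):\phi(\lambda,\theta,c)=c\},$$

*let $F_\theta$ be its slice at $\theta$, and let $\pi$ denote projection to $Z$. If $\omega\in H^q(F)$ and $\zeta\in H^q(Z)$ satisfy $\omega|F_0=\pi^*\zeta$ and $\omega|F_1=0$, then $\zeta=0$.*

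PROOF. Let $Q$ be a closed ball containing all points within distance 1 of $C$. Put $T=Z\times[0,1]\times Q$ and $T'=Z\times[0,1]\times\partial Q$. The map $\psi=c-\phi(\lambda,\theta,\Pi_Cc)$ on $T$ has zero set $F$, and $|\psi|\geqq1$ on $T'$.

For $0<\varepsilon<1$, let $U=\{|\psi|\leqq\varepsilon\}$ and $U'=\{|\psi|\geqq\varepsilon\}$. By continuity of Čech cohomology, for small $\varepsilon$ the class $\omega$ extends to $U$ with $\omega|U_0=\pi^*\zeta$ and $\omega|U_1=0$. Let $\tau\in H^N(T,U')$ be the pull-back by $\psi$ of a generator of $H^N(R^N,\{|c|\geqq\varepsilon\})$. By excision,

$$\omega\smile\tau\in H^{q+N}(U,U\cap U')\cong H^{q+N}(T,U').$$

Restrict this class to $(T,T')$, and then to the slices $\theta=0$ and $\theta=1$. By homotopy invariance, the two resulting classes in $H^{q+N}(Z\times Q,Z\times\partial Q)$ are equal. The second is zero. The first is $\pi^*\zeta\smile\tau_0$, where $\tau_0$ is the restriction of $\tau$.

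Moving $\phi$ linearly to a constant in $C$ keeps $|\psi|\geqq1$ on $T'$. Hence $\tau_0$ is the pull-back of a generator of $H^N(Q,\partial Q)$. Multiplication by this class is injective on $H^q(Z)$, so $\zeta=0$. ∎

Let VG be the game with $X=R^m_+$, $Y=R^n_+$ and $K$ continuously differentiable. The problems of [2] are:

(P): V-min $\ K(x,y)-\big(x^T\nabla_1[\mu^TK(x,y)]\big)e$, subject to

$$\nabla_1[\mu^TK(x,y)]\leqq0,\qquad x\geqq0,\quad y\geqq0,\quad\mu\in\Lambda;$$

(D): V-max $\ K(u,v)-\big(v^T\nabla_2[\alpha^TK(u,v)]\big)e$, subject to

$$\nabla_2[\alpha^TK(u,v)]\geqq0,\qquad u\geqq0,\quad v\geqq0,\quad\alpha\in\Lambda.$$

The objective of (D) is misprinted in [2]. The form above is the one that reduces to [5] when $p=1$.

A *value* of a problem is its objective vector at a feasible point. A value of (P) is *efficient* if no other value of (P) is $\leqq$ it, and symmetrically for (D). A feasible point is efficient if its value is.

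LEMMA 3. *Let $(x,y,\mu)$ and $(u,v,\alpha)$ be feasible for* (P) *and* (D)*, with values $z^P$ and $z^D$. Then $z^P\geqq K(x,y)$ and $z^D\leqq K(u,v)$. Whenever the saddle values exist,*

$$\mu^Tz^P\geqq\mathrm{val}(\mu),\qquad\alpha^Tz^D\leqq\mathrm{val}(\alpha).\tag{4}$$

*Also, $(\mu,\alpha)$ supports $(x,y)$ in VG if and only if $(x,y,\mu)$ and $(x,y,\alpha)$ are feasible for* (P) *and* (D) *and both have value $K(x,y)$.*

PROOF. The first assertion follows from the signs in the constraints. For every $x'\geqq0$, concavity gives

$$\mu^TK(x',y)\leqq\mu^TK(x,y)+(x'-x)^T\nabla_1[\mu^TK(x,y)]\leqq\mu^Tz^P.$$

This proves the first half of (4), and the second is symmetric. The last assertion restates the Kuhn–Tucker conditions for (1). ∎

## 3. Vector-valued games and their equilibrium payoffs

Replacing $K$ by $K-z$ replaces $\mathrm{val}(\lambda)$ by $\mathrm{val}(\lambda)-\lambda^Tz$. In the proofs of Theorems 1–3 we may therefore take $z=0$, and we write

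$$A=\{\lambda\in\Lambda:\mathrm{val}(\lambda)\leqq0\},\qquad B=\{\lambda\in\Lambda:\mathrm{val}(\lambda)\geqq0\},\qquad Z=Z(0)=A\cap B.$$

The main step is to divide a weight $\lambda\in Z$ between the players, giving each of them the objectives in which he falls short of the target. Weighted shortfalls from goals were used in vector games by Cook [3]. The penalised best replies below are a device of Geanakoplos [8].

LEMMA 4. *Let $G$ be compact, and put $C=X\times Y\times[0,1]^p\times\Lambda\times\Lambda$. There is a continuous map $\phi:Z\times[0,1]\times C\to C$ such that every fixed point $(x,y,r,\mu,\alpha)$ of $\phi(\lambda,\theta,\cdot)$ has the following properties.*

(i) *The pair $(\mu,\alpha)$ supports $(x,y)$, and $\lambda$ lies on the segment $[\mu,\alpha]$.*

(ii) *$\mu\in A$ and $\alpha\in B$.*

(iii) *If $\theta=0$, then $\mu=\alpha=\lambda$. If $\theta=1$, then* (3) *holds with $z=0$.*

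PROOF. Put

$$d=\frac{\mu}{|\mu|}-\frac{\alpha}{|\alpha|},\qquad k=\theta K(x,y)+(1-\theta)d,$$

$$a_i=\lambda_ir_i,\qquad b=\lambda-a,\qquad s=e^Ta\in[0,1].$$

By the Cauchy–Schwarz inequality,

$$\mu^Td\geqq0\geqq\alpha^Td,\quad\text{and }\mu^Td=0\text{ only if }\mu=\alpha.\tag{5}$$

Define $\phi=(x',y',r',\mu',\alpha')$ by

$$x'=\arg\max_{u\in X}\{\mu^TK(u,y)-|u-x|^2\},\qquad y'=\arg\min_{v\in Y}\{\alpha^TK(x,v)+|v-y|^2\},$$

$$r'=\Pi_{[0,1]^p}(r-k),$$

$$\mu'=\Pi_\Lambda(\mu+a-s\mu-k^+),\qquad\alpha'=\Pi_\Lambda(\alpha+b-(1-s)\alpha-k^-).$$

The two optimisers are unique, so $\phi$ is continuous.

Consider a fixed point. Comparing $x$ with $x+t(u-x)$ for $0<t\leqq1$ and using concavity gives

$$\mu^TK(u,y)-\mu^TK(x,y)\leqq t|u-x|^2.$$

Letting $t\to0$, and arguing in the same way for $y$, we obtain (1).

Since $r'=r$, we have $r_i=0$ when $k_i>0$ and $r_i=1$ when $k_i<0$. Thus $a^Tk^+=0=b^Tk^-$. The equation $\mu'=\mu$ means that

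$$(a-s\mu-k^+)^T(\nu-\mu)\leqq0\qquad(\nu\in\Lambda).\tag{6}$$

If $s>0$, the choice $\nu=a/s$ gives $s|\nu-\mu|^2+\mu^Tk^+\leqq0$. Hence $a=s\mu$ and $\mu^Tk^+=0$. Likewise, if $s<1$, then $b=(1-s)\alpha$ and $\alpha^Tk^-=0$.

Suppose $s=0$. Then $\alpha=b=\lambda$ and $\lambda^Tk^-=0$. By (2) and (5), $\lambda^Tk\leqq\theta\,\mathrm{val}(\lambda)=0$, so $\lambda^Tk^+=0$. Now (6) with $\nu=\lambda$ gives $\mu^Tk^+=0$.

Suppose $s=1$. Then $\mu=\lambda$, $\lambda^Tk^+=0$ and $\lambda^Tk\geqq\theta\,\mathrm{val}(\lambda)=0$. Thus $\lambda^Tk^-=0$, and the analogue of (6) for $\alpha$ gives $\alpha^Tk^-=0$.

In all cases, therefore,

$$\lambda=s\mu+(1-s)\alpha,\qquad\mu^Tk^+=0=\alpha^Tk^-.$$

This proves (i), and (iii) for $\theta=1$. It also gives $\mu^Tk\leqq0\leqq\alpha^Tk$. If $\theta=0$, then (5) forces $\mu=\alpha=\lambda\in A\cap B$. If $\theta>0$, then (5) gives $\mu^TK(x,y)\leqq0\leqq\alpha^TK(x,y)$, and (ii) follows from (2). ∎

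THEOREM 1. (Necessary and sufficient condition): *Let $G$ be compact. A vector $z$ is realised if and only if $\lambda^Tz=\mathrm{val}(\lambda)$ for some $\lambda\in\Lambda$. For each such $\lambda$, it is realised with multipliers satisfying $\lambda\in[\mu,\alpha]$.*

PROOF. If $0$ is realised with multipliers $\mu,\alpha$, then (2) and (3) give $\mu\in A$ and $\alpha\in B$. By continuity, val vanishes somewhere on $[\mu,\alpha]$.

Conversely, let $\lambda\in Z$. By Brouwer's theorem, $\phi(\lambda,1,\cdot)$ has a fixed point. Lemma 4 gives the required properties. ∎

COROLLARY 1. *Let $G$ be compact and $z\in R^p$. Exactly one of the following holds.*

(i) *For every $y$ there is an $x$ with $K(x,y)>z$.*

(ii) *For every $x$ there is a $y$ with $K(x,y)<z$.*

(iii) *The vector $z$ is a weak equilibrium payoff of the game with free disposal.*

PROOF. The minimax theorem on $X\times\Lambda$ gives

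$$\min_y\max_x\min_i\,[K_i(x,y)-z_i]=\min_{\lambda\in\Lambda}\,[\mathrm{val}(\lambda)-\lambda^Tz].$$

Thus (i) says that $\mathrm{val}(\lambda)-\lambda^Tz$ is positive throughout $\Lambda$. Similarly, (ii) says that it is negative throughout. By Theorem 1, (iii) says that it vanishes somewhere. ∎

Conditions (i) and (ii) are strict forms of Blackwell's conditions [1] for the approachability of an orthant. We next compare the sets $E(z)$ and $Z(z)$ themselves.

THEOREM 2. (Lower bound): *Let $G$ be compact. Then*

$$\beta_q(E(z))\geqq\beta_q(Z(z))\qquad\text{for all }z\in R^p\text{ and }q\geqq0.$$

*In particular, if $Z(z)$ has at least $N$ components for an integer $N$, then so has $E(z)$.*

PROOF. Let $S$ be the compact set of all $(x,y,\mu,\alpha)$ satisfying (1) and (3) with $z=0$. For fixed $(x,y)$, these conditions are linear in $(\mu,\alpha)$. The projection of $S$ onto $E(0)$ therefore has convex fibres, and $H^q(S)\cong H^q(E(0))$ by Lemma 1(i).

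Let $\rho:S\to A\times B$ be the map $(x,y,\mu,\alpha)\mapsto(\mu,\alpha)$, and let $\Delta:Z\to A\times B$ be the diagonal map. By Lemma 1(ii), $\Delta^*$ maps $H^q(A\times B)$ onto $H^q(Z)$.

Suppose that $\gamma\in H^q(A\times B)$ and $\rho^*\gamma=0$. Let $F$ be the fixed point set of the map in Lemma 4. By Lemma 4(ii), the multipliers define a map $F\to A\times B$. Let $\omega$ be the pull-back of $\gamma$ under this map. By Lemma 4(i) and (iii), the map equals $\Delta\pi$ on $F_0$ and factors through $\rho$ on $F_1$. Hence $\omega|F_0=\pi^*\Delta^*\gamma$ and $\omega|F_1=0$. Lemma 2 gives $\Delta^*\gamma=0$.

Thus $\ker\rho^*\subset\ker\Delta^*$. It follows that $H^q(Z)$ is a quotient of the subspace $\rho^*H^q(A\times B)$ of $H^q(S)$. ∎

The bound is attained by a large class of kernels, including all separable ones.

THEOREM 3. (Equality): *Let $G$ be compact, and suppose that*

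$$K(x,y)=g(x)+f(y)+h(x,y)e,$$

*where $g,f,h$ are continuous and $h$ is real-valued. Then $\beta_q(E(z))=\beta_q(Z(z))$ for all $z$ and $q$.*

PROOF. We absorb $-z$ into $g$. Let $W\subset R^p$ be a closed ball containing all the vectors $f(y)$, $-g(x)$ and $K(x,y)^+-g(x)$. For $w\in W$, put

$$\Phi_w(x,y)=\min_i[g_i(x)+w_i]+\max_j[f_j(y)-w_j]+h(x,y).$$

Each $g_i+h$ is concave in $x$ and each $f_j+h$ is convex in $y$, so $\Phi_w$ is concave-convex. Let $t(w)$ be its saddle value, which is continuous in $w$. Let $A'$, $B'$ and $Z'$ be the subsets of $W$ on which $t\leqq0$, $t\geqq0$ and $t=0$ respectively. We compare $Z'$ first with $Z$ and then with $E(0)$.

Define the continuous function

$$\Psi(\mu,w)=\min_y\max_x\big\{\mu^T[g(x)+w]+\max_j[f_j(y)-w_j]+h(x,y)\big\}.$$

The expression in braces is jointly convex in $(y,w)$, so $\Psi$ is convex in $w$. Interchanging the minimum and maximum shows that $\Psi$ is also convex in $\mu$.

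The minimax theorem on $X\times\Lambda$ gives $\min_\mu\Psi(\mu,w)=t(w)$. Also,

$$\mu^Tw+\max_j[f_j(y)-w_j]\geqq\mu^Tf(y),$$

with equality at $w=f(y)$, so $\min_w\Psi(\mu,w)=\mathrm{val}(\mu)$. The compact set $\{\Psi\leqq0\}\subset\Lambda\times W$ therefore projects onto both $A$ and $A'$ with convex fibres. Hence $\beta_q(A)=\beta_q(A')$.

The same argument applies to the separately concave function

$$(\alpha,w)\mapsto\max_x\min_y\big\{\min_i[g_i(x)+w_i]+\alpha^T[f(y)-w]+h(x,y)\big\},$$

with $w=-g(x)$ in place of $w=f(y)$. It gives $\beta_q(B)=\beta_q(B')$. By Lemma 1(ii), $\beta_q(Z)=\beta_q(Z')$.

Now let $\Sigma$ be the compact set of all $(w,x,y)$ such that $w\in Z'$ and $(x,y)$ is a saddle point of $\Phi_w$. It projects onto $Z'$ with convex fibres. It remains to show that it projects onto $E(0)$ with contractible fibres.

Fix $(x,y)$ and omit these arguments. For $w\in W$, the vectors

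$$\xi=g+w-\min_i(g_i+w_i)\,e,\qquad\eta=\max_j(f_j-w_j)\,e-f+w$$

are nonnegative and satisfy $\xi-\eta=K-\Phi_we$. By the minimax theorem on $X\times\Lambda$, the point $x$ maximises $\Phi_w(\cdot,y)$ if and only if it maximises $\mu^TK(\cdot,y)$ for some $\mu\in\Lambda$ with $\mu^T\xi=0$. The corresponding statement holds for $y$, $\alpha$ and $\eta$.

If $(w,x,y)\in\Sigma$, then $\xi-\eta=K$. Hence there are a pair $(\mu,\alpha)$ supporting $(x,y)$, a vector $\nu\geqq0$ and a real number $\sigma$ such that

$$w=K^+-g+\nu+\sigma e,\qquad\mu^T(K^++\nu)=0=\alpha^T(K^-+\nu).\tag{7}$$

Conversely, suppose that $w\in W$ satisfies (7) for such $\mu,\alpha,\nu,\sigma$. Each of the nonnegative vectors $K^++\nu$ and $K^-+\nu$ has a zero component. Since

$$g+w=K^++\nu+\sigma e,\qquad f-w=-(K^-+\nu)-(h+\sigma)e,$$

we get $\xi=K^++\nu$, $\eta=K^-+\nu$ and $\Phi_w=0$. Thus $(w,x,y)\in\Sigma$.

The last two equations in (7) remain true when $(\nu,\sigma)$ is multiplied by a number in $[0,1]$, and they reduce to (3) when $\nu=0$. The fibre over $(x,y)$ is therefore nonempty exactly when $(x,y)\in E(0)$, and it is then star-shaped about $K^+-g$. Lemma 1(i) completes the proof. ∎

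REMARK 1. *Every closed subset of $\Lambda$ occurs as $Z(0)$ for some compact game.* Such a set is the zero set of a smooth function, which on $\Lambda$ is a difference $\varphi_1-\varphi_2$ of smooth convex functions. Let $X$ and $Y$ be the convex hulls of the vectors representing the affine tangents of $\varphi_1$ and $\varphi_2$. Then $K=x-y$ has $\mathrm{val}=\varphi_1-\varphi_2$.

REMARK 2. *The inequality in Theorem 2 can be strict.* Take $p=2$ and $z=(-L,L)^T$ with $L$ large. Since val is Lipschitz, $Z(z)$ is a single point. Condition (3) forces $\mu=(0,1)^T$ and $\alpha=(1,0)^T$. Hence $E(z)$ is the set of Nash equilibria of the game in which the players maximise $K_2$ and $-K_1$. This can be any bimatrix game, for example one with exactly three equilibria. In particular, Theorem 1 contains Nash's existence theorem for two players.

## 4. Symmetric duality

We now consider VG. Let $G_R$ be the compact game obtained by imposing $|x|\leqq R$ and $|y|\leqq R$. By concavity and convexity, a point with $|x|,|y|<R$ has the same supporting pairs in $G_R$ as in VG. Also, every saddle point of $\lambda^TK$ in $G_R$ satisfies

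$$\lambda^T[K(0,y)-K(x,0)]\leqq0.\tag{8}$$

THEOREM 4. (Coercive kernels): *Suppose that, for every $i$,*

$$K_i(x,0)\to-\infty\ \text{ as }|x|\to\infty,\qquad K_i(0,y)\to+\infty\ \text{ as }|y|\to\infty.\tag{9}$$

*Then* val *is defined and continuous on $\Lambda$, and Theorems 1–3 hold with VG in place of the compact game. Every $z$ with $z^P\leqq z\leqq z^D$, for values $z^P$ of* (P) *and $z^D$ of* (D)*, is realised.*

PROOF. By (8) and (9), the saddle points in $G_R$ are bounded independently of $\lambda$ and $R$. For large $R$, they are therefore saddle points in VG, and the two games have the same function val.

A point realising $z$ in either game satisfies $\mu^TK(0,y)\leqq\mu^Tz$ and $\alpha^TK(x,0)\geqq\alpha^Tz$, by (1) and (3). By (9), such points are bounded independently of $R$. Thus for large $R$ the games also have the same set $E(z)$, with the same multipliers, and Theorems 1–3 carry over.

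Finally, if $z^P\leqq z\leqq z^D$, then (4) gives $\mu^Tz\geqq\mathrm{val}(\mu)$ and $\alpha^Tz\leqq\mathrm{val}(\alpha)$. Hence $Z(z)$ meets $[\mu,\alpha]$. ∎

To obtain exact payoffs, we use a class of kernels with positive multipliers. The interaction between the players is measured by

$$J(x,y)=K(x,y)-K(x,0)-K(0,y)+K(0,0).$$

DEFINITION 3. *The kernel of VG is regular if*

(a) *every feasible point of* (P) *has $\mu>0$, and every feasible point of* (D) *has $\alpha>0$;*

(b) *for every positive $\lambda\in\Lambda$,*

$$\sum_i\lambda_i\big[K_i(0,y)-K_i(x,0)-|J_i(x,y)|\big]\to+\infty\quad\text{as }|x|+|y|\to\infty.$$

Condition (9) is not assumed here.

THEOREM 5. (The region between the two programs): *Let $K$ be regular. Then $\mathrm{val}(\lambda)$ exists for all positive $\lambda\in\Lambda$, and the following are equivalent for $z\in R^p$.*

(i) *$z=K(x,y)$ for an equilibrium point $(x,y)$ of VG.*

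(ii) *$z$ is a value of both* (P) *and* (D).

(iii) *$z^P\leqq z\leqq z^D$ for some values $z^P$ of* (P) *and $z^D$ of* (D).

(iv) *$\lambda^Tz=\mathrm{val}(\lambda)$ for some positive $\lambda\in\Lambda$.*

PROOF. Let $\mu,\alpha\in\Lambda$ be positive. If (8) holds for some $\lambda\in[\mu,\alpha]$, then it holds for $\mu$ or for $\alpha$, and (b) bounds $(x,y)$. Hence on $[\mu,\alpha]$ the function val exists and agrees with that of $G_R$ for all large $R$. In particular, it is continuous on this segment.

Lemma 3 shows that (i) implies (ii), and (ii) plainly implies (iii). If (iii) holds, the multipliers of $z^P$ and $z^D$ are positive by (a). Then (4) and the intermediate value theorem give (iv).

Assume (iv). Regularity is unchanged by subtracting a constant from $K$, so let $z=0$. For every large $R$, Theorem 1 gives a point $(x,y)$ realising $0$ in $G_R$, with $\lambda=s\mu+(1-s)\alpha$ and $0\leqq s\leqq1$. Put

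$$a=s\mu,\qquad b=(1-s)\alpha,\qquad k=K(x,y),\qquad k'=K(0,y),\qquad k''=K(x,0).$$

By (1) and (3),

$$a^Tk'\leqq a^Tk\leqq0\leqq b^Tk\leqq b^Tk''.$$

It follows that

$$(a-b)^T(k-k'-k'')-\lambda^T(k'-k'')=a^T(k-2k')+b^T(2k''-k)\geqq0.$$

Since $|a_i-b_i|\leqq\lambda_i$ and $k-k'-k''=J(x,y)-K(0,0)$, we obtain

$$\sum_i\lambda_i\big[k'_i-k''_i-|J_i(x,y)|\big]\leqq\sum_i\lambda_i|K_i(0,0)|.$$

By (b), the point $(x,y)$ is bounded independently of $R$. For large $R$, the pair $(\mu,\alpha)$ therefore supports it in VG. By Lemma 3 and (a), both multipliers are positive. Thus $(x,y)$ is an equilibrium point, and (3) gives $K(x,y)=0$. ∎

THEOREM 6. (Symmetric duality): *Let $K$ be regular.*

(i) *A vector $z$ is an efficient value of* (P) *if and only if $\lambda^Tz\leqq\mathrm{val}(\lambda)$ for every positive $\lambda\in\Lambda$, with equality for at least one. The same holds for* (D) *with the inequality reversed. All these efficient values are equilibrium payoffs of VG.*

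(ii) *Every efficient value of* (P) *is $\leqq$ every efficient value of* (D).

(iii) *There exist $x,y,\mu,\alpha$ with $(x,y,\mu)$ efficient for* (P) *and $(x,y,\alpha)$ efficient for* (D) *if and only if there is a vector $c$ with $\mathrm{val}(\lambda)=\lambda^Tc$ for all positive $\lambda\in\Lambda$.*

PROOF. (i) Let $z$ be an efficient value of (P). Suppose that $\delta=\lambda^Tz-\mathrm{val}(\lambda)>0$ for some positive $\lambda$. Then $z-\delta e$ is a value of (P) by Theorem 5, which is a contradiction. So all the inequalities hold. By (4), equality holds at the multiplier of $z$.

Conversely, let $z$ satisfy the stated conditions. By Theorem 5, it is an equilibrium payoff and a value of (P). If another value $z'\leqq z$ had multiplier $\mu$, then $\mu>0$ and

$$\mathrm{val}(\mu)\leqq\mu^Tz'<\mu^Tz\leqq\mathrm{val}(\mu),$$

which is impossible. The argument for (D) is symmetric.

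(ii) For efficient values $z^P$ and $z^D$, part (i) gives $\lambda^Tz^P\leqq\lambda^Tz^D$ for all positive $\lambda$. Let $\lambda$ tend to each vertex of $\Lambda$.

(iii) Suppose that such points exist, with values $z^P$ and $z^D$. Lemma 3 and (ii) give

$$z^D\leqq K(x,y)\leqq z^P\leqq z^D.$$

By (i), $\mathrm{val}(\lambda)=\lambda^TK(x,y)$ for all positive $\lambda$.

Conversely, let $\mathrm{val}(\lambda)=\lambda^Tc$ for all positive $\lambda$. By Theorem 5, some equilibrium point has payoff $c$. By Lemma 3, it gives feasible points of both problems with value $c$, and these are efficient by (i). ∎

*Example 1:* Let $m=n=p\geqq2$, and put

$$f_i(y)=1+y_i+\sum_j(1+y_j)^{-1},\qquad K(x,y)=f(y)-2f(x).$$

The gradient constraints of (P) and (D) read $\mu_j\geqq(1+x_j)^{-2}$ and $\alpha_j\geqq(1+v_j)^{-2}$. Also $J=0$, and $\lambda^Tf(y)\to\infty$ as $|y|\to\infty$ for $\lambda>0$. Hence $K$ is regular. The minimum of $\lambda^Tf$ is $2\sum_j\sqrt{\lambda_j}$, so

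$$\mathrm{val}(\lambda)=-2\sum_j\sqrt{\lambda_j}.$$

By Theorem 5, the vector $te$ is an equilibrium payoff exactly when $-2\sqrt p\leqq t<-2$.

Take $\bar x=\bar y=(\sqrt p-1)e$ and $\bar\mu=e/p$. This point is feasible for (P) with value $-2\sqrt p\,e$, and it is efficient by Theorem 6(i). The multiplier is positive, $\nabla_{11}[\bar\mu^TK]$ is negative definite, and every $K_i$ is strictly concave in $x$ and strictly convex in $y$. Thus the hypotheses of [2, Theorem 3] hold. But val is not linear, so $(\bar x,\bar y,\bar\alpha)$ is not efficient for (D) for any $\bar\alpha$. Since $(\bar x,\bar y)$ is an equilibrium point, the efficiency assertion of [2, Theorem 1] fails as well.

Regular kernels need not be separable. For arbitrary matrices $M_i$, regularity is preserved when $|\tilde y|^4-|\tilde x|^4+\tilde y^TM_i\tilde x$ is added to $K_i$, where $\tilde x,\tilde y\geqq0$ are new variables.

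*Example 2:* Let $m=n=1$ and $p=3$, and put

$$K(x,y)=(x+y-4)(1,-1,-1)^T+\big[(y-2)^2-\tfrac12(x-2)^2\big]e.$$

This kernel satisfies (9) and condition (b). The point $(2,2)$ is supported by multipliers with $\mu_1=\alpha_1=1/2$. The point $(7/4,9/4)$ is supported by multipliers with $\mu_1=3/8$ and $\alpha_1=1/4$. Their payoffs $0$ and $e/32$ are therefore values of both problems. The vector $(0,0,1/32)^T$ lies between them, but it is not a payoff, because $K_2=K_3$.

REMARK 3. *Example 2 shows that free disposal cannot be removed from Theorem 4, and that condition* (a) *cannot be removed from Theorem 5. We do not know whether the interaction term in condition* (b) *can be omitted.*
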